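# A Short Proof of C-Stationarity for a Class of Inverse Optimal Control Problems with Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

Harder and Wachsmuth proved C-stationarity of local minimizers for the problem of identifying finitely many weights of convex integral costs with twice continuously differentiable integrands. Their lower-level problem is governed by Poisson's equation in dimension at most three and has an $L^2$ regularization and box constraints on the control. We give a short proof of this theorem under the original assumptions. The upper-level objective is added to the lower-level objective with a small weight, and the multipliers are obtained as limits of difference quotients with respect to this weight. The proof needs no differentiability of the solution map, no smoothing of the control constraints and no constraint qualification. The complementarity and sign conditions follow from one pointwise argument.

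**Keywords:** inverse optimal control, C-stationarity, optimal value function, difference quotient

**MSC:** 49K20, 90C31

## 1 Introduction

In inverse optimal control, an optimal state is observed and the objective that produced it is sought. We study the model of Harder, Wachsmuth, 2018, in which the objective is known up to weights $\alpha\in\mathbb R^n$. The lower-level problem reads

$$
\begin{aligned}
\min_{y,u}\quad & F(\alpha,y,u):=\sum_{i=1}^n\alpha_i f_i(y,u)+\frac{\alpha_0}{2}\|u\|_{L^2(\Omega)}^2\\
\text{s.t.}\quad & -\Delta y=u,\qquad y\in H_0^1(\Omega),\qquad u\in U_{\rm ad}.
\end{aligned}
\tag{P($\alpha$)}
$$

Here $\alpha_0>0$, the $f_i$ are convex integral functionals and $U_{\rm ad}$ is a possibly unbounded box, see Assumption 2.1. With the simplex $K:=\{\alpha\in\mathbb R^n\mid \alpha\ge0,\ \sum_{i=1}^n\alpha_i=1\}$ and an observation $y_d$, the upper-level problem is

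$$
\min_{\alpha,y,u}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2\quad\text{s.t.}\quad \alpha\in K,\quad (y,u)\text{ solves (P($\alpha$))}.
\tag{IOP}
$$

Under Assumption 2.1, local minimizers of (IOP) are C-stationary by Harder, Wachsmuth, 2018, Theorem 4.8. That proof shows that the solution map is Lipschitz continuous into $L^\infty(\Omega)$ and applies a sensitivity theorem for variational inequalities. It then penalizes the control constraints and passes to the limit by two Egorov arguments and a lower semicontinuity argument.

A second route relaxes the optimal value reformulation. We refer to Dempe, Harder, Mehlitz, Wachsmuth, 2019 and Mehlitz, Wachsmuth, 2019 for costs that are quadratic in the control, and to Harder, 2020 for an abstract treatment. One solves a relaxed problem in $(\alpha,y,u)$, verifies a constraint qualification, applies a multiplier rule in Banach spaces, and analyzes the multipliers as the relaxation vanishes. These works are the closest to ours. The idea of obtaining the limiting multipliers from scaled differences between approximate and exact lower-level solutions comes from them. For a related problem with ordinary differential equations, Yu, Wang, 2026 derive C-stationarity assuming bounded multipliers. M-stationarity for a particular class of inverse problems is shown in Harder, Wachsmuth, 2021.

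Our aim is to prove the theorem without the machinery of either route. We regard the upper-level objective as an additional cost $f_{n+1}$ with weight $t\ge0$, and let $\varphi(\alpha,t)$ be the resulting optimal value. The function

$$
\psi_t(\alpha):=\frac{\varphi(\alpha,t)-\varphi(\alpha,0)}{t}
$$

is differentiable and approximates the reduced upper-level objective uniformly. This device is known. It underlies equilibrium propagation (Scellier, Bengio, 2017; Zucchet, Sacramento, 2022) and value function penalties (Kwon, Kwon, Wright, Nowak, 2023; Friedemann, Harder, Wachsmuth, 2023; Mefo Kue, Mehlitz, Raasch, 2026).

What we contribute is the resulting proof, which is shorter for three reasons.

- The approximating upper-level problem is a differentiable problem in $\mathbb R^n$ over a convex set. The multipliers are difference quotients in $t$, so one $L^2$ Lipschitz estimate for the lower-level solutions controls them.
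- The two complementarity conditions and the sign condition are read off from one scalar relation.
- A single truncation replaces the bootstrap argument for the boundedness of optimal controls.

Besides textbook facts, we use only Stampacchia's estimate (2.2).

Section 2 treats the lower-level problem with the additional weight. In Section 3 we recall the stationarity system and construct approximately stationary parameters. The passage to the limit is carried out in Section 4.

## 2 Lower-level problem

The following hypotheses are those of Harder, Wachsmuth, 2018. They are in force throughout.

**Assumption 2.1.**

1. The set $\Omega\subset\mathbb R^d$, $1\le d\le3$, is open and bounded, $\alpha_0>0$, and $y_d\in L^2(\Omega)$.
2. We have $U_{\rm ad}=\{u\in L^2(\Omega)\mid u_a\le u\le u_b\text{ a.e.}\}$ with measurable bounds $-\infty\le u_a<u_b\le\infty$. This set contains some $u_0\in L^\infty(\Omega)$.
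3. We have $f_i(y,u)=\int_\Omega\phi_i(x,y(x),u(x))\,dx$, where $\phi_i$ is measurable in $x$ and, for a.a. $x$, convex and $C^2$ in $(y,u)$.
4. For each $M>0$ there are $C_M>0$, $\gamma_M\in L^1(\Omega)$ and $\eta_M\in L^q(\Omega)$, with $q\ge1$ and $q>d/2$, such that for a.a. $x$

$$
|D_u\phi_i|+|D_{yy}\phi_i|+|D_{yu}\phi_i|+|D_{uu}\phi_i|\le C_M\qquad\text{if }|y|,|u|\le M,
\tag{2.1a}
$$

$$
|\phi_i|\le\gamma_M(x)+C_Mu^2,\qquad |D_y\phi_i|\le\eta_M(x)+C_Mu^2\qquad\text{if }|y|\le M.
\tag{2.1b}
$$

Since $\Omega$ is bounded and $d/2<2$, we may decrease $q$ and assume $q<2$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. The argument $x$ is usually omitted.

Let $G:=(-\Delta)^{-1}\colon H^{-1}(\Omega)\to H_0^1(\Omega)$. For $r\ge1$ with $r>d/2$, the space $L^r(\Omega)$ embeds into $H^{-1}(\Omega)$, and Stampacchia, 1960–1961, Théorème 1 gives

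$$
\|Gh\|_\infty\le C_r\|h\|_r\qquad\forall h\in L^r(\Omega).
\tag{2.2}
$$

The operator $G$ is symmetric, and it is compact on $L^2(\Omega)$ by Rellich's theorem.

We denote normal cones of convex sets by $\mathcal N$. If $U\subset L^2(\Omega)$ is a box with bounds $\ell\le h$ and $u\in U$, then

$$
\lambda\in\mathcal N_U(u)\iff u=h\text{ a.e. on }\{\lambda>0\}\ \text{ and }\ u=\ell\text{ a.e. on }\{\lambda<0\}.
\tag{2.3}
$$

In this case $\lambda\,(u-v)\ge0$ a.e. for every $v\in U$.

We now add the integrand $\phi_{n+1}(x,y,u):=\frac12(y-y_d(x))^2$, which also satisfies items 3 and 4 of Assumption 2.1. For $\beta\in B:=[0,1]^{n+1}$ and $u\in L^2(\Omega)$ we set

$$
\phi^\beta:=\sum_{i=1}^{n+1}\beta_i\phi_i+\frac{\alpha_0}{2}u^2,\qquad g_i(u):=f_i(Gu,u),\qquad j_\beta(u):=\beta\cdot g(u)+\frac{\alpha_0}{2}\|u\|^2,
$$

where $g=(g_1,\dots,g_{n+1})$. These values are finite by (2.1b) and (2.2). Problem (P($\alpha$)) is the minimization of $j_{(\alpha,0)}$ over $U_{\rm ad}$.

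For $u\in L^\infty(\Omega)$ we define

$$
g_i'(u):=G\,D_y\phi_i(Gu,u)+D_u\phi_i(Gu,u),\qquad j_\beta'(u):=\sum_{i=1}^{n+1}\beta_ig_i'(u)+\alpha_0u.
$$

Integrating the gradient inequality for $\phi_i$ and using the symmetry of $G$, we get

$$
g_i(v)\ge g_i(u)+(g_i'(u),v-u)\qquad\forall u\in L^\infty(\Omega),\ v\in L^2(\Omega).
\tag{2.4}
$$

In particular,

$$
(j_\beta'(u)-j_\beta'(v),u-v)\ge\alpha_0\|u-v\|^2\qquad\forall u,v\in L^\infty(\Omega).
\tag{2.5}
$$

Moreover, for each bounded subset of $L^\infty(\Omega)$ there is $L>0$ such that all $u,v$ in this set satisfy

$$
\|g_i'(u)\|\le L,\qquad\|g_i'(u)-g_i'(v)\|\le L\|u-v\|,\qquad|g_i(u)-g_i(v)|\le L\|u-v\|.
\tag{2.6}
$$

The first two estimates follow from (2.1) and (2.2), and the third follows from the first and (2.4).

### 2.1 Existence and boundedness of optimal controls

We solve the problem with an artificial bound on the control and show that a large bound is never attained. The pointwise comparison with $u_0$ in the proof is taken from Harder, Wachsmuth, 2018, Lemma 2.6.

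**Lemma 2.2.** There is $R>0$ such that, for every $\beta\in B$, the function $j_\beta$ has a unique minimizer $u=S(\beta)$ over $U_{\rm ad}$, and $\|u\|_\infty\le R$. The functions

$$
y:=Gu,\qquad p:=G\,D_y\phi^\beta(y,u),\qquad\lambda:=-p-D_u\phi^\beta(y,u)=-j_\beta'(u)
\tag{2.7}
$$

satisfy $y,p\in H_0^1(\Omega)$ and $\lambda\in\mathcal N_{U_{\rm ad}}(u)$.

*Proof.* Let $R>\|u_0\|_\infty$ and $U_R:=\{v\in U_{\rm ad}\mid |v|\le R\text{ a.e.}\}$. On this weakly compact box, $j_\beta$ is convex and, by (2.6), continuous. Hence it has a minimizer $u$, and we define $y,p,\lambda$ by (2.7). For $v\in U_R$, $s\in(0,1)$ and $u_s:=u+s(v-u)$, inequality (2.4) gives

$$
0\le j_\beta(u_s)-j_\beta(u)\le s\,(j_\beta'(u_s),v-u).
$$

Dividing by $s$ and letting $s\searrow0$, we obtain $\lambda\in\mathcal N_{U_R}(u)$. Thus $\lambda\,(u-u_0)\ge0$ a.e.

In the following estimates, $C$ and $M$ are independent of $R$ and $\beta$. By (2.5),

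$$
\alpha_0\|u-u_0\|^2\le-(j_\beta'(u_0),u-u_0).
$$

Therefore $\|u\|\le C$, and by (2.2) we can choose $M$ with $\|y\|_\infty,\|u_0\|_\infty\le M$. Now (2.1b), (2.2) and $|u|^{2q}\le R^{2q-2}u^2$ yield

$$
\|p\|_\infty\le C\,(1+\|u^2\|_q)\le C\,(1+R^{2-2/q}).
$$

The strong convexity of $\phi^\beta$ in $u$ gives, a.e. in $\Omega$,

$$
\alpha_0(u-u_0)^2\le\big(D_u\phi^\beta(y,u)-D_u\phi^\beta(y,u_0)\big)(u-u_0)\le-\big(p+D_u\phi^\beta(y,u_0)\big)(u-u_0).
$$

Together with (2.1a), this shows $\|u\|_\infty\le C\,(1+R^{2-2/q})$.

Since $q<2$, we can fix $R$ so large that the last bound is smaller than $R$. Then the artificial bound is inactive, and (2.3) shows $\lambda\in\mathcal N_{U_{\rm ad}}(u)$. Finally, (2.4) implies $j_\beta(v)\ge j_\beta(u)+\frac{\alpha_0}{2}\|v-u\|^2$ for all $v\in U_{\rm ad}$, so $u$ is the unique minimizer over $U_{\rm ad}$. $\square$

We call $(y,u,p,\lambda)$ the *optimality tuple* of $\beta$.

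### 2.2 Dependence on the weights

The next lemma consists of a standard stability estimate and the formula of Danskin, 1966 for the optimal value $\varphi(\beta):=j_\beta(S(\beta))$.

**Lemma 2.3.** The components $y$, $u$ and $\lambda$ of the optimality tuple are Lipschitz continuous functions from $B$ to $L^2(\Omega)$. Moreover, there is $C>0$ with

$$
\big|\varphi(\hat\beta)-\varphi(\beta)-(\hat\beta-\beta)\cdot g(S(\beta))\big|\le C\,|\hat\beta-\beta|^2\qquad\forall\beta,\hat\beta\in B.
\tag{2.8}
$$

*Proof.* Let $u=S(\beta)$ and $v=S(\hat\beta)$. Lemma 2.2 gives $(j_\beta'(u)-j_{\hat\beta}'(v),u-v)\le0$. Hence, by (2.5) and (2.6),

$$
\alpha_0\|u-v\|^2\le(j_{\hat\beta}'(v)-j_\beta'(v),u-v)\le C\,|\hat\beta-\beta|\,\|u-v\|.
$$

So $S$ is Lipschitz continuous. By (2.6) and (2.7), the same holds for $y$, $\lambda$ and $g\circ S$. Inserting each minimizer into the other problem, we find

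$$
(\hat\beta-\beta)\cdot g(v)\le\varphi(\hat\beta)-\varphi(\beta)\le(\hat\beta-\beta)\cdot g(u),
$$

and (2.8) follows. $\square$

## 3 Upper-level problem

Local optimality in (IOP) refers to the space $\mathbb R^n\times H_0^1(\Omega)\times L^2(\Omega)$. As $S$ is continuous, the parameter $\bar\alpha$ of a local minimizer is a local minimizer over $K$ of the reduced objective

$$
\psi(\alpha):=g_{n+1}(S(\alpha,0)).
$$

### 3.1 The stationarity system

We recall the system from Harder, Wachsmuth, 2018, Definition 3.3. The derivatives of $F$ with respect to $y$ and $u$ are identified with those of its integrand $\phi^{(\alpha,0)}$, and second derivatives act by multiplication. The vector $D_{\alpha y}F\,\mu+D_{\alpha u}F\,\nu\in\mathbb R^n$ has the components $\int_\Omega D_y\phi_i\,\mu+D_u\phi_i\,\nu\,dx$.

**Definition 3.1.** A point $(\bar\alpha,\bar y,\bar u)\in K\times H_0^1(\Omega)\times U_{\rm ad}$ is *C-stationary* if there are $\bar p,\bar\mu,\bar\rho\in H_0^1(\Omega)$ and $\bar\lambda,\bar\nu,\bar z\in L^2(\Omega)$ such that, with all derivatives evaluated at $(\bar\alpha,\bar y,\bar u)$,

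$$
-\Delta\bar y=\bar u,\qquad-\Delta\bar p=D_yF,\qquad\bar p+D_uF+\bar\lambda=0,\qquad\bar\lambda\in\mathcal N_{U_{\rm ad}}(\bar u),
\tag{3.1a}
$$

$$
\begin{pmatrix}D_{yy}F&D_{yu}F&-\Delta\\ D_{uy}F&D_{uu}F&-I\\ -\Delta&-I&0\end{pmatrix}
\begin{pmatrix}\bar\mu\\ \bar\nu\\ \bar\rho\end{pmatrix}
=\begin{pmatrix}\bar y-y_d\\ \bar z\\ 0\end{pmatrix},
\tag{3.1b}
$$

$$
D_{\alpha y}F\,\bar\mu+D_{\alpha u}F\,\bar\nu\in\mathcal N_K(\bar\alpha),
\tag{3.1c}
$$

$$
\bar\nu=0\text{ a.e. on }\{\bar\lambda\ne0\},\qquad\bar z=0\text{ a.e. on }\{u_a<\bar u<u_b\},\qquad\bar\nu\bar z\le0\text{ a.e. in }\Omega.
\tag{3.1d}
$$

### 3.2 Approximately stationary parameters

The next lemma is the only place where the local optimality of $\bar\alpha$ enters.

**Lemma 3.2.** Let $\bar\alpha$ be a local minimizer of $\psi$ over $K$. For small $t>0$ there are $\alpha^t\in K$ such that $\alpha^t\to\bar\alpha$ as $t\searrow0$ and

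$$
\left(\frac{g_i(S(\alpha^t,0))-g_i(S(\alpha^t,t))}{t}\right)_{i=1}^n-2(\alpha^t-\bar\alpha)\in\mathcal N_K(\alpha^t).
\tag{3.2}
$$

*Proof.* For $t\in(0,1]$ let $\psi_t(\alpha):=(\varphi(\alpha,t)-\varphi(\alpha,0))/t$. By (2.8), we have $|\psi_t-\psi|\le Ct$ on $K$, and $\psi_t$ is differentiable relative to $K$ with gradient

$$
\nabla\psi_t(\alpha)=\left(\frac{g_i(S(\alpha,t))-g_i(S(\alpha,0))}{t}\right)_{i=1}^n.
$$

Choose $\varepsilon>0$ such that $\bar\alpha$ minimizes $\psi$ over $K_0:=\{\alpha\in K\mid|\alpha-\bar\alpha|\le\varepsilon\}$. Let $\alpha^t$ minimize $\psi_t+|\cdot-\bar\alpha|^2$ over this compact set. Then

$$
|\alpha^t-\bar\alpha|^2\le\psi_t(\bar\alpha)-\psi_t(\alpha^t)\le\psi(\bar\alpha)-\psi(\alpha^t)+2Ct\le2Ct.
$$

For small $t$, the point $\alpha^t$ is therefore a local minimizer of $\psi_t+|\cdot-\bar\alpha|^2$ over $K$, and (3.2) is its first-order condition. $\square$

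## 4 C-stationarity of local solutions

We fix a local minimizer $(\bar\alpha,\bar y,\bar u)$ of (IOP). The optimality tuple $(\bar y,\bar u,\bar p,\bar\lambda)$ of $(\bar\alpha,0)$ satisfies (3.1a), so it remains to construct $\bar\mu,\bar\nu,\bar\rho,\bar z$.

Take $t_k\searrow0$ and $\alpha^k:=\alpha^{t_k}$ from Lemma 3.2. Let $(y_k,u_k,p_k,\lambda_k)$ and $(\tilde y_k,\tilde u_k,\tilde p_k,\tilde\lambda_k)$ be the optimality tuples of $(\alpha^k,0)$ and $(\alpha^k,t_k)$, respectively. We define

$$
\mu_k:=\frac{y_k-\tilde y_k}{t_k},\qquad\nu_k:=\frac{u_k-\tilde u_k}{t_k},\qquad\rho_k:=\frac{\tilde p_k-p_k}{t_k},\qquad z_k:=\frac{\tilde\lambda_k-\lambda_k}{t_k},
$$

and average the Hessian of the integrand between the two solutions:

$$
\begin{pmatrix}a_k&b_k\\ b_k&c_k\end{pmatrix}:=\int_0^1D^2_{(y,u)}\phi^{(\alpha^k,0)}\big(\tilde y_k+s(y_k-\tilde y_k),\ \tilde u_k+s(u_k-\tilde u_k)\big)\,ds.
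$$

The functions $a_k,b_k,c_k$ are uniformly bounded by Lemma 2.2, (2.2) and (2.1a). Convexity gives $c_k\ge\alpha_0$.

The two integrands $\phi^{(\alpha^k,t_k)}$ and $\phi^{(\alpha^k,0)}$ differ by $\frac{t_k}{2}(y-y_d)^2$. Subtracting the two instances of (2.7) therefore gives the exact identities

$$
\mu_k=G\nu_k,\qquad\rho_k=G\big(\tilde y_k-y_d-a_k\mu_k-b_k\nu_k\big),\qquad z_k=b_k\mu_k+c_k\nu_k-\rho_k.
\tag{4.1}
$$

This is (3.1b) with averaged coefficients and with $\tilde y_k$ in place of $\bar y$.

By Lemma 2.3, the sequence $\nu_k$ is bounded in $L^2(\Omega)$. The same lemma shows that $(y_k,u_k,\lambda_k)$ and $(\tilde y_k,\tilde u_k,\tilde\lambda_k)$ converge to $(\bar y,\bar u,\bar\lambda)$ in $L^2(\Omega)^3$. We pass to a subsequence along which these convergences also hold a.e. and $\nu_k\rightharpoonup\bar\nu$ in $L^2(\Omega)$. Since the $\phi_i$ are $C^2$,

$$
(a_k,b_k,c_k)\to(a,b,c):=(D_{yy}F,D_{yu}F,D_{uu}F)(\bar\alpha,\bar y,\bar u)\qquad\text{a.e. in }\Omega.
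$$

The remaining multipliers are defined by

$$
\bar\mu:=G\bar\nu,\qquad\bar\rho:=G\big(\bar y-y_d-a\bar\mu-b\bar\nu\big),\qquad\bar z:=b\bar\mu+c\bar\nu-\bar\rho.
\tag{4.2}
$$

Then $\bar\mu,\bar\rho\in H_0^1(\Omega)$ and $\bar z\in L^2(\Omega)$, and (3.1b) holds by construction.

**Lemma 4.1.** We have $\mu_k\to\bar\mu$ and $\rho_k\to\bar\rho$ in $L^2(\Omega)$, and (3.1c) holds.

*Proof.* The compactness of $G$ gives $\mu_k\to\bar\mu$. For each $v\in L^2(\Omega)$, dominated convergence yields $a_kv\to av$ and $b_kv\to bv$ in $L^2(\Omega)$. Hence $a_k\mu_k+b_k\nu_k\rightharpoonup a\bar\mu+b\bar\nu$, and compactness gives $\rho_k\to\bar\rho$.

By (2.4),

$$
(g_i'(\tilde u_k),\nu_k)\le\frac{g_i(u_k)-g_i(\tilde u_k)}{t_k}\le(g_i'(u_k),\nu_k).
$$

By (2.6), both bounds converge to

$$
(g_i'(\bar u),\bar\nu)=\int_\Omega D_y\phi_i(\bar y,\bar u)\,\bar\mu+D_u\phi_i(\bar y,\bar u)\,\bar\nu\,dx.
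$$

Since $\mathcal N_K$ has a closed graph, (3.1c) is the limit of (3.2). $\square$

The remaining conditions are checked point by point.

**Lemma 4.2.** The conditions (3.1d) hold.

*Proof.* For each $m$, the set of all $v\in L^2(\Omega)$ with $\inf_{k\ge m}\nu_k\le v\le\sup_{k\ge m}\nu_k$ a.e. is convex and closed. It is therefore weakly closed and contains $\bar\nu$. Thus

$$
\liminf_{k\to\infty}\nu_k\le\bar\nu\le\limsup_{k\to\infty}\nu_k\qquad\text{a.e. in }\Omega.
\tag{4.3}
$$

By Lemma 4.1, along a further subsequence,

$$
w_k:=\frac{\rho_k-b_k\mu_k}{c_k}\ \to\ w:=\frac{\bar\rho-b\bar\mu}{c}\qquad\text{a.e. in }\Omega,
$$

and (4.3) applies to this subsequence as well. The last equations in (4.1) and (4.2) become

$$
z_k=c_k(\nu_k-w_k),\qquad\bar z=c\,(\bar\nu-w).
$$

We now argue at a fixed point $x$ outside a suitable null set, using (2.3) for both optimality tuples.

- Suppose $\bar\lambda(x)\ne0$. For large $k$, both $\lambda_k(x)$ and $\tilde\lambda_k(x)$ have the sign of $\bar\lambda(x)$, so $u_k(x)$ and $\tilde u_k(x)$ equal the same bound. Hence $\nu_k(x)=0$, and (4.3) gives $\bar\nu(x)=0$.

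- Suppose $u_a(x)<\bar u(x)<u_b(x)$. For large $k$, both $u_k(x)$ and $\tilde u_k(x)$ lie strictly between the bounds, so $\lambda_k(x)=\tilde\lambda_k(x)=0$. Hence $\nu_k(x)=w_k(x)$, and (4.3) gives $\bar\nu(x)=w(x)$, that is, $\bar z(x)=0$.

- In every case, $t_k^2\nu_kz_k=-(u_k-\tilde u_k)(\lambda_k-\tilde\lambda_k)\le0$ at $x$. Since $c_k>0$, this says that $\nu_k(x)$ lies between $0$ and $w_k(x)$. By (4.3), $\bar\nu(x)$ lies between $0$ and $w(x)$, that is, $\bar\nu(x)\bar z(x)\le0$. $\square$

All conditions of Definition 3.1 have been verified, and we have proved the theorem of Harder and Wachsmuth.

**Theorem 4.3.** Under Assumption 2.1, each local minimizer of (IOP) is C-stationary.

The multipliers constructed here are also essentially bounded. Indeed, $\bar\mu,\bar\rho\in L^\infty(\Omega)$ by (2.2) and (4.2), and the last step of the proof gives $|\bar\nu|\le|w|$ and $|\bar z|\le c\,|w|$ with $w\in L^\infty(\Omega)$.
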